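\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\muP}{\text{$\mu$P}}
\newcommand{\T}{\intercal}
\newcommand{\bxi}{\bar{\xi}}
\newcommand{\flim}{\mathring{f}}
\newcommand{\tlim}{\mathring{\tau}}
\DeclareMathOperator{\sign}{sign}

\title{An Elementary Proof of the Infinite-Width Limit of Integrable Parameterizations with Large Initial Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

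\begin{document}
\maketitle

\begin{abstract}
A deep network of width $m$ whose weights beyond the first layer start at scale $1/m$ is stuck at initialization as $m\to\infty$. Hajjar, Chizat and Giraud showed that one large gradient step frees it. The output then has a finite and non-trivial limit, equal to that of the maximal update parameterization with the initial intermediate weights erased after the first step. Their proof uses the Master Theorem of Tensor Programs and long inductions on the limiting variables and their derivatives.

We give a short, self-contained proof. A single Gaussian conditioning per layer, at initialization, attaches i.i.d.~labels to the neurons. After the first step, an operator norm bound disposes of the random matrices, and the law of large numbers over the labels gives the limit. The argument yields almost sure convergence at every depth and time step, and it covers homogeneous activations of any degree $p>1$ instead of $p\geq 2$.
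\end{abstract}

\section{Introduction}

What a wide neural network learns depends on how its initial weights and learning rates scale with the width $m$. In the maximal update parameterization \muP\ of \citet{yanghu}, the intermediate weights start with standard deviation $m^{-1/2}$. In an \emph{integrable parameterization} (IP), the scaling of the mean-field literature, they start with standard deviation $m^{-1}$. With centered i.i.d.~weights and the usual learning rates, a deep IP does not learn in the limit $m\to\infty$.

\citet{hcg} found a remedy for homogeneous activations, which they call IP-LLR: multiply the learning rates of the first step by suitable powers of $m$. Their main result describes the limit of this model in two statements.\footnote{Numbers of statements and appendices of \citet{hcg} refer to the arXiv version.} By their Theorem~4.1, the limiting output is zero at initialization, finite and non-zero after one step, and finite after two. By their Theorem~4.2, it agrees at all times with the limit of HPZ, the variant of \muP\ in which the initial intermediate weights are erased after the first step.

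Their proof writes the whole training run as a Tensor Program and applies the Master Theorem \citep[Theorem~7.4]{yanghu}. The difficult part of that theorem concerns Gaussian matrices which, together with their transposes, are applied repeatedly to vectors that depend on them. We show that this difficulty can be avoided altogether for IP-LLR.

\subsection{Contributions}

\begin{itemize}
\item We prove Theorem~\ref{th:main}, which contains Theorems~4.1 and~4.2 of \citet{hcg}. We use no result from that paper and no limit theorem for wide networks. The probabilistic tools are the independence of orthogonal components of a Gaussian vector, a union bound and the Borel--Cantelli lemma.

\item We replace the induction which shows that the initial weights are forgotten (Appendix~L of that paper) by the single inequality~\eqref{eq:key}. The derivative $\sigma''$ of the activation never appears, which is why every degree $p>1$ is allowed.

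\item As a short consequence, we recover their Theorem~3.2, according to which no other learning rates give two updates of order one (Theorem~\ref{th:rates}). Euler's identity replaces the layer-by-layer study of the second backward pass.
\end{itemize}

\subsection{Related Work}

The closest work is \citet{hcg}, and we know of no other proof of these theorems. The models, the reduction of the first step to that of \muP\ by homogeneity, and the limiting recursion~\eqref{eq:limit} are theirs. So is the observation that the limiting variables of an intermediate layer are functions of two Gaussians. Our Appendix~\ref{app:nontrivial} is a condensed form of their sign computation. What is new here is the proof that the finite networks converge to this recursion.

Gaussian conditioning was developed for iterative algorithms by \citet{bolthausen} and \citet{bayati}. It was applied to the first backward pass of a network by \citet{yang19} and \citet{arora}, and Lemma~\ref{lem:labels} is the case of a single direction. \citet{yao} also isolate this one-dimensional correlation between the two passes. \citet{mosig} gives quantitative couplings of both passes for general architectures with Lipschitz activations, and treats training in the kernel regime. For linear networks, \citet{linear} obtain the limit of \muP\ without Tensor Programs, by the method of moments.

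Comparing interacting particles with i.i.d.~ones is the classical method of propagation of chaos \citep{sznitman}, and our labels play the part of the neuronal embedding of \citet{nguyen}. Measuring weights and updates in operator norm is the point of view of \citet{spectral}.

\paragraph{Labels \textit{vs.}~Tensor Programs.} A Tensor Program conditions a matrix again each time it is used, and computes a correction for its correlation with all earlier uses. For IP-LLR, the results of these computations at times $t\geq1$ are then multiplied by $m^{-1/2}$ and disappear. We bound those terms at finite width, uniformly over the vector being multiplied, so their law is never needed.

\subsection{Organisation of the Paper and Notations}

Section~\ref{sec:setting} defines the models. Section~\ref{sec:results} states the theorems and explains the argument. Theorem~\ref{th:main} is proved in Appendices~\ref{app:finite} to~\ref{app:nontrivial}, and Theorem~\ref{th:rates} in Appendix~\ref{app:rates}.

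We write $[a,b]$ for an interval of integers, $z_\pm=\max(\pm z,0)$, and $\odot$ for the entry-wise product. For $u,v\in\R^m$, the Euclidean norm is $|u|$, and
\[
\langle u,v\rangle=\frac1m\sum_{i=1}^m u_iv_i,\qquad \|u\|_q=\Big(\frac1m\sum_{i=1}^m|u_i|^q\Big)^{1/q}.
\]
These normalized norms are non-decreasing in $q$. Limits of random quantities are almost sure limits as $m\to\infty$.

\section{General Setting}\label{sec:setting}

\subsection{Network and Data}

\paragraph{Forward pass.} The network has $L$ hidden layers of width $m$ and a bias in the first layer only. We store that bias as the last column of $W^1\in\R^{m\times(d+1)}$ and put $\bxi=(\xi,1)$ for an input $\xi\in\R^d$. The \emph{intermediate} weights are $W^2,\dots,W^L\in\R^{m\times m}$, and $W^{L+1}\in\R^m$. With $\sigma$ acting entry-wise,
\[
h^1=W^1\bxi,\qquad x^l=\sigma(h^l),\qquad h^{l+1}=W^{l+1}x^{l}\quad(l<L),\qquad f(W;\xi)=(W^{L+1})^\T x^L .
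\]

\paragraph{Data, loss and activation.} We fix a base learning rate $\eta>0$, a loss $\ell$, and samples $(\xi_t,y_t)\in\R^d\times\R$ for $t\geq0$.

\begin{assumption}[Loss]\label{ass:loss}
For each $y$, the function $\ell(y,\cdot)$ is continuously differentiable.
\end{assumption}

\begin{assumption}[Homogeneous activation]\label{ass:act}
For some $p>1$, the function $\sigma$ is positively $p$-homogeneous. Equivalently, $\sigma(z)=\alpha z_+^p+\beta z_-^p$ with $\alpha,\beta\in\R$.
\end{assumption}

\subsection{Parameterizations}

At each width, let $U^1,\dots,U^{L+1}$ be independent arrays of i.i.d.~$\mathcal N(0,1)$ entries with the shapes of the weights. The dependence between different widths is arbitrary. Given exponents $a_l$ and $c_l(t)$, the weights start from $W^l(0)=m^{-a_l}U^l$ and follow $W^l(t+1)=W^l(t)+\Delta W^l(t+1)$, where $f_t=f(W(t);\cdot)$ and
\begin{equation}\label{eq:sgd}
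\Delta W^l(t+1)=\tau_t\,m^{-2a_l-c_l(t)}\,\nabla_{W^l}f_t(\xi_t),\qquad \tau_t:=-\eta\,\partial_2\ell(y_t,f_t(\xi_t)).
\end{equation}
This is SGD with learning rate $\eta m^{-c_l(t)}$ on the variables $m^{a_l}W^l$. We list exponents as triples: first layer, intermediate layers, output layer.

\begin{definition}[IP-LLR]
An integrable parameterization has $a=(0,1,1)$. With $S=1+p+\dots+p^{L-1}$, IP-LLR is the one for which
\[
c(0)=\Big(-\frac{1+S}2,\ -1-\frac S2,\ -\frac{1+S}2\Big),\qquad c(t)=(-1,-2,-1)\quad\text{for } t\geq1 .
\]
\end{definition}

\begin{definition}[\muP\ and HPZ]
\muP\ has $a=(0,1/2,1)$ and $c(t)=(-1,-1,-1)$. HPZ follows the same rules, except that its first step sets $W^l(1)=\Delta W^l(1)$ for $l\in[2,L]$.
\end{definition}

\section{One Large Step Gives a Stable and Non-trivial Limit}\label{sec:results}

\subsection{IP-LLR and HPZ Share a Non-trivial Limit}

\begin{theorem}[Limit of IP-LLR]\label{th:main}
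Let Assumptions~\ref{ass:loss} and~\ref{ass:act} hold, and let $\xi\in\R^d$.
\begin{enumerate}[(i)]
\item For every $t\geq0$ there is a deterministic number $\flim_t(\xi)\in\R$ such that
\[
\lim_{m\to\infty}f_t^{\textnormal{IP-LLR}}(\xi)=\lim_{m\to\infty}f_t^{\textnormal{HPZ}}(\xi)=\flim_t(\xi)\quad\text{almost surely}.
\]
Moreover, $\flim_0(\xi)=0$.
\item If $L\geq2$, $\alpha>0$, $\beta\geq0$ and $\partial_2\ell(y_0,0)\neq0$, then $\flim_1(\xi)$ is non-zero and has the sign of $-\partial_2\ell(y_0,0)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~4.2 of \citet{hcg} is the equality of limits in (i) for $p\geq2$. Their Theorem~4.1 consists of (i) for IP-LLR at $t\leq2$ and of (ii), for $p\geq2$ and $\alpha>\beta\geq0$. The condition $L\geq2$ is their standing convention for IP-LLR (see their Remark~4.1), and (ii) can fail without it (Remark~\ref{rem:L1}).
\end{remark}

The proof has three steps. First, by homogeneity, the two models obey the same equations at times $t\geq1$, except that the intermediate weights of IP-LLR contain the extra term $m^{-1}U^l$. Second, this term is negligible. Almost surely, for $m$ large enough,
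\begin{equation}\label{eq:key}
\|m^{-1}U^lu\|_q\leq 8\,m^{-1/q}\,\|u\|_2\qquad\text{for all } u\in\R^m \text{ and } q\in[2,\infty),
\end{equation}
and likewise for the transpose. The bound holds for all $u$ at once, so it does not matter how $u$ depends on $U^l$. It holds in every $q$-norm, so the error remains small after a non-linearity of polynomial growth.

Third, each $U^l$ has only two uses left to analyze, one forward and one backward at $t=0$. Up to scale and a small error, these produce standard Gaussian vectors, whose coordinates we take as labels of the neurons. Every later operation is either entry-wise or an average over a layer. The state of a neuron therefore stays close to a fixed function of its label, and the averages converge by the law of large numbers.

\subsection{The Learning Rates of IP-LLR are Forced}

With $x^{l}_{t+1}$ the activations at time $t+1$ on the input $\xi_{t+1}$, we measure the effect of an update by
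\begin{gather*}
N^1_t=\|\Delta W^1(t+1)\,(\xi_{t+1},0)\|_2,\qquad N^{L+1}_t=|\Delta W^{L+1}(t+1)^\T x^L_{t+1}|,\\
N^l_t=\|\Delta W^l(t+1)\,x^{l-1}_{t+1}\|_2\quad\text{for } l\in[2,L].
\end{gather*}
The bias is left out of $N^1_t$, as in \citet{hcg}.

\begin{theorem}[No other learning rates]\label{th:rates}
Consider an integrable parameterization with $L\geq2$, under Assumptions~\ref{ass:loss} and~\ref{ass:act} with $p\geq2$, $\alpha>0$ and $\beta\geq0$. For $t\in\{0,1\}$, suppose that $\xi_t^\T\xi_{t+1}\neq0$ and that, almost surely, $\tau_t$ has a non-zero limit and $N^l_t=\Theta(1)$ for all $l\in[1,L+1]$. Then $c(0)$ and $c(1)$ are the exponents of IP-LLR.
\end{theorem}

This contains Theorem~3.2 of \citet{hcg}, which also asks that $L\geq3$, that $\alpha>\beta$, and that $\xi_0,\xi_1,\xi_2$ be distinct. The proof checks that the $N^l_t$ have positive limits for IP-LLR. The first exponent that differs from those of IP-LLR then multiplies one of them by a non-zero power of $m$.

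\section{Conclusion}

The limit of IP-LLR is a law of large numbers over labels created by the first forward and backward passes. Our argument relies on the initial intermediate weights being small in operator norm, so it does not apply to \muP\ itself. It also uses the continuity of $\sigma'$, and so, like the original proof, it does not cover ReLU.

\appendix
\section*{Appendix}

If $\sigma\equiv0$, all outputs vanish and there is nothing to prove. We assume from now on that $\sigma\not\equiv0$.

\section{Dynamics at finite width}\label{app:finite}

Define the backward pass by
\[
b^L=mW^{L+1},\qquad \delta^l=b^l\odot\sigma'(h^l),\qquad b^{l-1}=(W^l)^\T\delta^l .
\]
By the chain rule, the gradients of $f$ with respect to the first, intermediate and output weights are $\delta^1\bxi^\T/m$, $\delta^l(x^{l-1})^\T/m$ and $x^L$.

For $t\geq1$, we write $h^l_t,x^l_t,b^l_t,\delta^l_t$ for the vectors of the model under study at time $t$ on the input $\xi_t$, and $h^l_t(\xi),x^l_t(\xi)$ for another input. \textbf{At $t=0$, these four symbols always denote the vectors of \muP} on the input $\xi_0$. The scalars $f_t$ and $\tau_t$ are those of the model under study at all times.

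\begin{lemma}[Both models have the same update rule]\label{lem:updates}
We have $f_0^{\textnormal{IP-LLR}}=\kappa f_0^{\muP}$, where $\kappa=m^{(1-S)/2}\leq1$. For both IP-LLR and HPZ, for all $t\geq0$ and $l\in[2,L]$,
\[
\Delta W^1(t+1)=\tau_t\,\delta^1_t\bxi_t^\T,\qquad
\Delta W^l(t+1)=\frac{\tau_t}m\,\delta^l_t(x^{l-1}_t)^\T,\qquad
\Delta W^{L+1}(t+1)=\frac{\tau_t}m\,x^L_t .
\]
\end{lemma}

\begin{proof}
For HPZ, and for IP-LLR at $t\geq1$, the factors $m^{-2a_l-c_l(t)}$ in~\eqref{eq:sgd} are $(m,1,m^{-1})$, which gives the formulas.

Let $M$ be the map which multiplies every intermediate matrix by $m^{-1/2}$. It sends the initialization of \muP\ to that of IP-LLR. Since $f$ is positively homogeneous of degree $p^{L+1-l}$ in $W^l$, we have $f(MW;\xi)=\kappa f(W;\xi)$ for all $W$. Differentiating in $W$, we see that the initial gradients of IP-LLR are those of \muP\ multiplied by $(\kappa,\kappa m^{1/2},\kappa)$. The factors $m^{-2a_l-c_l(0)}$ of IP-LLR are $\kappa^{-1}(m,m^{-1/2},m^{-1})$, so the products are again $(m,1,m^{-1})$.
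\end{proof}

Put $R^l=m^{-1}U^l$ for IP-LLR and $R^l=0$ for HPZ. Summing the updates gives, for $t\geq1$ and $l\in[2,L]$,
\begin{equation}\label{eq:finite}
\begin{aligned}
h^1_t(\xi)&=U^1\bxi+\sum_{s<t}\tau_s\,(\bxi_s^\T\bxi)\,\delta^1_s, &
h^l_t(\xi)&=R^lx^{l-1}_t(\xi)+\sum_{s<t}\tau_s\langle x^{l-1}_s,x^{l-1}_t(\xi)\rangle\,\delta^l_s,\\
b^L_t&=U^{L+1}+\sum_{s<t}\tau_s\,x^L_s, &
b^{l-1}_t&=(R^l)^\T\delta^l_t+\sum_{s<t}\tau_s\langle\delta^l_s,\delta^l_t\rangle\,x^{l-1}_s,
\end{aligned}
\end{equation}
and the output is $f_t(\xi)=\langle b^L_t,x^L_t(\xi)\rangle$.

\section{Labels and profiles}\label{app:labels}

\subsection{The labels are i.i.d.~Gaussians}

Let $e^l$ and $n^l$ be the unit vectors in the directions of $x^l_0$ and $\delta^l_0$, the direction of $0$ being the first basis vector. Let $P^l=I-e^l(e^l)^\T$, and let $\zeta\sim\mathcal N(0,1)$ be an auxiliary variable independent of all the weights. Set $g^1=U^1$, $k^L=U^{L+1}$, and for $l\in[1,L-1]$,
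\[
g^{l+1}=U^{l+1}e^l,\qquad k^l=(U^{l+1}P^l)^\T n^{l+1}+\zeta e^l .
\]
The \emph{label} of neuron $i$ of layer $l$ is the $i$-th row $(g^l_i,k^l_i)$. It lies in $\R^{d+1}\times\R$ if $l=1$, and in $\R^2$ otherwise.

The intermediate weights of \muP\ start at $m^{-1/2}U^{l+1}$, and $U^{l+1}=U^{l+1}P^l+g^{l+1}(e^l)^\T$. Hence, for $l\in[1,L-1]$, we have the exact identities
\begin{align}
h^{l+1}_0&=\|x^l_0\|_2\;g^{l+1},\label{eq:h0}\\
b^l_0&=\|\delta^{l+1}_0\|_2\;k^l+\Big(\langle g^{l+1},\delta^{l+1}_0\rangle-m^{-1/2}\zeta\,\|\delta^{l+1}_0\|_2\Big)\sqrt m\,e^l.\label{eq:b0}
\end{align}

\begin{lemma}[Law of the labels]\label{lem:labels}
At every width and in every layer, the $m$ labels are i.i.d.~standard Gaussian vectors.
\end{lemma}

\begin{proof}
The case $L=1$ is clear. Otherwise, let $l\in[1,L-1]$ and condition on all the $U^j$ with $j\neq l+1$. This fixes $e^l$ and $g^l$. Orthogonal components of a standard Gaussian vector are independent. So $g^{l+1}$ has law $\mathcal N(0,I)$ and is independent of $U^{l+1}P^l$, whose rows are i.i.d.~$\mathcal N(0,P^l)$. For $l=L-1$, the vector $k^L$ is among the conditioned variables, and this proves the claim for layer $L$.

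Now condition on $g^{l+1}$ too. By~\eqref{eq:h0}, the whole forward pass is fixed. So is $n^{l+1}$, because $\delta^{l+1}_0$ is computed from the forward pass and $U^{l+2},\dots,U^{L+1}$. Thus $(U^{l+1}P^l)^\T n^{l+1}$ has conditional law $\mathcal N(0,P^l)$, and $k^l$ has conditional law $\mathcal N(0,I)$. In particular, $k^l$ is standard Gaussian and independent of $g^l$, which we already know to be standard Gaussian.
\end{proof}

We will need no independence between layers or between widths.

\subsection{Three rules for profiles}

\begin{definition}[Profile]
Let $F$ be a deterministic, continuous and polynomially bounded function of a label $(g,k)$ of layer $l$. A random vector $u\in\R^m$, given for each $m$, has \emph{profile} $F$ in layer $l$, written $u\approx F$, if
\[
\big\|u-\big(F(g^l_i,k^l_i)\big)_{i\leq m}\big\|_q\to0\qquad\text{for every } q<\infty .
\]
We write $\E[F]$ for the mean of $F$ at a standard Gaussian label. A vector $h^l$, $x^l$, $b^l$ or $\delta^l$ is always considered in layer $l$.
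\end{definition}

\begin{lemma}[Rules]\label{lem:rules}
Let $u\approx F$ and $v\approx G$ in the same layer, and let $\theta_m$ be random scalars converging to a constant $\theta$.
\begin{enumerate}[(a)]
\item Each norm $\|u\|_q$ is almost surely bounded in $m$, and $\langle u,v\rangle\to\E[FG]$.
\item $\theta_mu+v\approx\theta F+G$, \ $u\odot v\approx FG$, \ $\sigma(u)\approx\sigma(F)$ and $\sigma'(u)\approx\sigma'(F)$.
\item For $j\in[2,L]$, both $m^{-1}U^ju$ and $m^{-1}(U^j)^\T u$ have profile $0$ in every layer.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar u$ and $\bar v$ be the vectors of values of $F$ and $G$ at the labels.

(a) Let $\Phi$ be continuous and polynomially bounded. By Lemma~\ref{lem:labels}, $m^{-1}\sum_i\Phi(g^l_i,k^l_i)-\E[\Phi]$ is an average of centered i.i.d.~variables with finite moments, so its fourth moment is $O(m^{-2})$. It tends to $0$ almost surely by Markov's inequality and the Borel--Cantelli lemma. Taking $\Phi=|F|^q$ bounds $\|\bar u\|_q$, hence $\|u\|_q$. Taking $\Phi=FG$ gives $\langle\bar u,\bar v\rangle\to\E[FG]$. We conclude with the case $q=1$ of
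\begin{equation}\label{eq:product}
\|u\odot v-\bar u\odot\bar v\|_q\leq\|u-\bar u\|_{2q}\|v\|_{2q}+\|\bar u\|_{2q}\|v-\bar v\|_{2q}\to0 .
\end{equation}

(b) The first claim follows from the triangle inequality and (a), and the second is~\eqref{eq:product}. With $\gamma=\min(1,p-1)$, each $\phi\in\{\sigma,\sigma'\}$ satisfies $|\phi(z)-\phi(z')|\leq C|z-z'|^\gamma(1+|z|+|z'|)^p$. By the Cauchy--Schwarz inequality,
\[
\|\phi(u)-\phi(\bar u)\|_q\leq C\,\|u-\bar u\|_{2q}^\gamma\,\big(1+\|u\|_{2pq}+\|\bar u\|_{2pq}\big)^p\to0 .
\]

(c) We recall the usual net argument \citep[Section~4.4]{vershynin}. The unit sphere of $\R^m$ has a $1/4$-net with at most $9^m$ points, and $\|U^j\|_{\rm op}\leq2\max w^\T U^jw'$ over pairs $w,w'$ in the net. Each $w^\T U^jw'$ is $\mathcal N(0,1)$, so $\mathbb P(\|U^j\|_{\rm op}>8\sqrt m)\leq81^me^{-8m}$, which is summable. Hence, almost surely, for large $m$ and all $q\geq2$,
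\[
\|m^{-1}U^ju\|_q\leq m^{-1/q}\,|m^{-1}U^ju|\leq8\,m^{-1/q}\,m^{-1/2}|u|=8\,m^{-1/q}\|u\|_2 .
\]
This is~\eqref{eq:key}, and the right-hand side tends to $0$ by (a). The transpose has the same operator norm.
\end{proof}

We denote the profiles of $h,x,b,\delta$ by $H,X,B,D$, with the same indices. By rule (b), once $h$ and $b$ have profiles, $x$ and $\delta$ have the profiles $X=\sigma(H)$ and $D=B\,\sigma'(H)$.

\subsection{The first forward and backward passes}

\begin{lemma}[Profiles at $t=0$]\label{lem:init}
There are constants $r_l,\rho_l>0$, with $\rho_L=1$, such that $h^l_0$ and $b^l_0$ have the profiles
\[
H^1_0=g^\T\bxi_0,\qquad H^l_0=r_l\,g\quad(l\geq2),\qquad B^l_0=\rho_l\,k\quad(l\geq1).
\]
Moreover, $\E[(D^l_0)^2]>0$ for all $l$, and $f_0^{\muP}(\xi)\to0$ for all $\xi$.
\end{lemma}

\begin{proof}
Each of the stated $H^l_0$ is a non-degenerate Gaussian, since $\bxi_0\neq0$. As $\sigma\not\equiv0$, both $\sigma(H^l_0)$ and $\sigma'(H^l_0)$ then have positive second moments.

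The claim for $h^1_0=U^1\bxi_0$ is immediate. If it holds for $h^l_0$, then $\|x^l_0\|_2\to r_{l+1}:=\E[(X^l_0)^2]^{1/2}>0$, and~\eqref{eq:h0} gives it for $h^{l+1}_0$. We also get $\sqrt m\,e^l\approx X^l_0/r_{l+1}$, because $\sqrt m\,e^l=x^l_0/\|x^l_0\|_2$ for large $m$.

Going backward, $b^L_0=k^L$. If the claim holds for $b^{l+1}_0$, then $D^{l+1}_0=\rho_{l+1}k\,\sigma'(r_{l+1}g)$. Since $k$ is centered and independent of $g$, rule (a) gives
\[
\langle g^{l+1},\delta^{l+1}_0\rangle\to0,\qquad\|\delta^{l+1}_0\|_2\to\rho_l:=\E[(D^{l+1}_0)^2]^{1/2}>0 .
\]
The coefficient of $\sqrt m\,e^l$ in~\eqref{eq:b0} thus tends to $0$, and $b^l_0\approx\rho_lk$ by rule (b). In every layer, $\E[(D^l_0)^2]=\rho_l^2\,\E[\sigma'(H^l_0)^2]>0$.

Finally, $f_0^{\muP}(\xi_0)=\langle k^L,x^L_0\rangle\to\E[kX^L_0]=0$. The function $f_0^{\muP}$ does not depend on the data and $\xi_0$ is arbitrary, so this holds at every input.
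\end{proof}

\section{Proof of convergence and equivalence: Theorem~\ref{th:main}(i)}\label{app:convergence}

\begin{proof}
By Lemmas~\ref{lem:updates} and~\ref{lem:init}, both models have $f_0(\xi)\to0$, and hence $\tau_0\to\tlim_0:=-\eta\,\partial_2\ell(y_0,0)$ by Assumption~\ref{ass:loss}.

Let $t\geq1$. Suppose that for all $s<t$ the vectors $x^l_s,\delta^l_s$ have profiles and $\tau_s$ converges to a constant $\tlim_s$, and that these are the same for both models. We have just shown this for $t=1$. Apply Lemma~\ref{lem:rules} to~\eqref{eq:finite}, first for $h^1_t(\xi),\dots,h^L_t(\xi)$ and then, with $\xi=\xi_t$, for $b^L_t,\dots,b^1_t$. In this order, every vector on a right-hand side already has a profile. The terms in $R^l$ have profile $0$ by (c), the inner products converge by (a), and (b) gives the profiles
\begin{equation}\label{eq:limit}
\begin{aligned}
H^1_t(\xi)&=g^\T\bxi+\sum_{s<t}\tlim_s\,(\bxi_s^\T\bxi)\,D^1_s, &\qquad
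H^l_t(\xi)&=\sum_{s<t}\tlim_s\,\E[X^{l-1}_sX^{l-1}_t(\xi)]\,D^l_s,\\
B^L_t&=k+\sum_{s<t}\tlim_s\,X^L_s, &
B^{l-1}_t&=\sum_{s<t}\tlim_s\,\E[D^l_sD^l_t]\,X^{l-1}_s .
\end{aligned}
\end{equation}
By (a) and Assumption~\ref{ass:loss},
\[
f_t(\xi)\to\flim_t(\xi):=\E[B^L_tX^L_t(\xi)]\in\R,\qquad\tau_t\to\tlim_t:=-\eta\,\partial_2\ell(y_t,\flim_t(\xi_t)).
\]
These formulas are the same for both models, which completes the induction.
\end{proof}

\section{Proof of non-triviality: Theorem~\ref{th:main}(ii)}\label{app:nontrivial}

Here $\sigma\geq0$, and both $\sigma$ and $\sigma'$ are positive on $(0,\infty)$. Profiles are continuous and the Gaussian law has full support. So, for two profiles $F,G$ in the same layer,
\begin{equation}\label{eq:positive}
F>0\text{ and }G>0\text{ at some common label}\quad\Longrightarrow\quad\E[\sigma(F)\sigma(G)]>0 .
\end{equation}
Write $\tau=\tlim_0\neq0$. For $\epsilon>0$, we apply~\eqref{eq:positive} at the label
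\[
z_\epsilon=\big((0,\dots,0,\epsilon),\,0\big)\ \text{ in layer } 1,\qquad z_\epsilon=(\epsilon,\tau\epsilon)\ \text{ in layers } l\geq2 .
\]

\begin{proof}
Let $\lambda_l=\E[X^l_0X^l_1(\xi)]$. We claim that $H^l_0$ and $H^l_1(\xi)$ are positive at $z_\epsilon$, so that $\lambda_l>0$. In layer $1$, both equal $\epsilon$, because $D^1_0$ vanishes when $k=0$. For $l\geq2$, we have $H^l_0=r_lg$ and, by~\eqref{eq:limit},
\[
H^l_1(\xi)=\tau\lambda_{l-1}D^l_0=\tau\lambda_{l-1}\rho_l\,k\,\sigma'(r_lg).
\]
Both are positive at $z_\epsilon$ when $\lambda_{l-1}>0$, and the claim follows by induction.

Since $L\geq2$ and $B^L_1=k+\tau X^L_0$, we obtain
\[
\flim_1(\xi)=\tau\lambda_L+\E\big[k\,\sigma\big(\theta k\,\sigma'(g)\big)\big],\qquad\theta:=\tau\lambda_{L-1}r_L^{p-1}.
\]
By symmetry of $k$, we have $\E[k\sigma(wk)]=(\alpha-\beta)\sign(w)|w|^p\,\E[k_+^{p+1}]$ for $w\in\R$. Take $w=\theta\sigma'(g)=\theta p\,(\alpha g_+^{p-1}-\beta g_-^{p-1})$ and integrate over $g$:
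\[
\flim_1(\xi)=\tau\lambda_L+\sign(\tau)\,|p\theta|^p\,(\alpha-\beta)(\alpha^p-\beta^p)\,\E[k_+^{p+1}]\,\E[g_+^{p(p-1)}].
\]
As $(\alpha-\beta)(\alpha^p-\beta^p)\geq0$, this gives $\sign(\tau)\flim_1(\xi)\geq|\tau|\lambda_L>0$.
\end{proof}

\begin{remark}[One hidden layer]\label{rem:L1}
Let $L=1$ and $\sigma(z)=z_+^2$, and choose the loss and $\eta$ so that $\tau|\bxi_0|^2=1/3$. Let $\omega$ be the cosine of the angle between $\bxi_0$ and $\bxi$, which can be any number in $(-1,1]$. By~\eqref{eq:limit},
\[
\flim_1(\xi)/|\bxi|^2=\E\big[(k+G_+^2/3)\,(G'+2\omega kG_+/3)_+^2\big],
\]
where $G,G'$ are standard Gaussians with correlation $\omega$, independent of $k$. The right-hand side is continuous in $\omega\in[-1,1]$. It equals $1/12$ at $\omega=0$ and $\frac12\E[(k+1)(-1-2k/3)_+^2]<0$ at $\omega=-1$. Hence $\flim_1(\xi)=0$ for some $\xi_0,\xi$.
\end{remark}

\section{Proof that the learning rates are forced: Theorem~\ref{th:rates}}\label{app:rates}

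\begin{proof}
The scalar $\tau_0$ does not depend on the exponents $c$, so $\tau=\tlim_0\neq0$. We first prove two facts about IP-LLR.

\paragraph{The backward passes do not vanish.} We claim that $\E[(D^l_t)^2]>0$ for $t\in\{0,1\}$. For $t=0$, this is in Lemma~\ref{lem:init}. Euler's identity $z\sigma'(z)=p\sigma(z)$ gives $\langle h^l_1,\delta^l_1\rangle=p\langle x^l_1,b^l_1\rangle$. The last inner product equals $\langle h^{l+1}_1,\delta^{l+1}_1\rangle$ if $l<L$, and $f_1(\xi_1)$ if $l=L$. In the limit, $\E[H^l_1D^l_1]=p^{L+1-l}\flim_1(\xi_1)$, which is non-zero by Theorem~\ref{th:main}(ii).

\paragraph{Successive activations overlap.} We claim that $\Lambda^l_{st}:=\E[X^l_sX^l_t]>0$ for $s,t\in\{0,1,2\}$. By Appendix~\ref{app:nontrivial}, $H^l_0$ and $H^l_1$ are positive at $z_\epsilon$. By~\eqref{eq:positive}, it suffices to show that $H^l_2$ is too when $\epsilon$ is small. Evaluate all profiles at $z_\epsilon$ and let $\epsilon\to0$. Then $H^l_1\to0$, and $B^l_1\to0$ because $B^l_1$ is a linear combination of $k$ and $X^l_0$. Since $p\geq2$, it follows that $D^l_1=B^l_1\sigma'(H^l_1)=o(H^l_1)$. Thus~\eqref{eq:limit} gives
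\[
H^1_2=(1+o(1))\,H^1_1,\qquad H^l_2=\big(\Lambda^{l-1}_{02}/\Lambda^{l-1}_{01}+o(1)\big)\,H^l_1\quad(l\geq2),
\]
and the claim follows by induction on $l$.

\paragraph{Conclusion.} By Lemma~\ref{lem:updates}, for IP-LLR and $l\in[2,L]$,
\[
N^1_t=|\tau_t\,\xi_t^\T\xi_{t+1}|\,\|\delta^1_t\|_2,\qquad
N^l_t=|\tau_t\langle x^{l-1}_t,x^{l-1}_{t+1}\rangle|\,\|\delta^l_t\|_2,\qquad
N^{L+1}_t=|\tau_t\langle x^L_t,x^L_{t+1}\rangle| .
\]
By the two facts, these have finite positive limits for each $t\in\{0,1\}$ such that $\tlim_t\neq0$.

Suppose that the given exponents differ from those of IP-LLR at some $t\in\{0,1\}$. Let $(t,l)$ be the first such pair in lexicographic order, and run both models from the same $U$. They have the same weights at time $t$, hence the same gradients and the same $\tau_t$; in particular $\tlim_t\neq0$. They also have the same weights in the layers below $l$ at time $t+1$, so layer $l$ receives the same input. The given model's $N^l_t$ is therefore that of IP-LLR multiplied by a non-zero power of $m$. It tends to $0$ or to $\infty$, which contradicts $N^l_t=\Theta(1)$.
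\end{proof}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2019)]{arora}
S.~Arora, S.~S. Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang.
On exact computation with an infinitely wide neural net.
\emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Bayati and Montanari(2011)]{bayati}
M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Transactions on Information Theory}, 57(2):764--785, 2011.

\bibitem[Bolthausen(2014)]{bolthausen}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\emph{Communications in Mathematical Physics}, 325(1):333--366, 2014.

\bibitem[Chizat et~al.(2024)]{linear}
L.~Chizat, M.~Colombo, X.~Fern\'andez-Real and A.~Figalli.
Infinite-width limit of deep linear neural networks.
\emph{Communications on Pure and Applied Mathematics}, 2024. arXiv:2211.16980.

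\bibitem[Hajjar et~al.(2021)]{hcg}
K.~Hajjar, L.~Chizat and C.~Giraud.
Training integrable parameterizations of deep neural networks in the infinite-width limit.
arXiv:2110.15596, 2021. Published in \emph{Journal of Machine Learning Research}, 25(196):1--130, 2024.

\bibitem[Mosig~Garc\'ia(2026)]{mosig}
E.~Mosig Garc\'ia.
Quantitative limits of tensor programs for backward passes and gradient descent.
arXiv:2612.37191, 2026.

\bibitem[Nguyen and Pham(2020)]{nguyen}
P.-M. Nguyen and H.~T. Pham.
A rigorous framework for the mean field limit of multilayer neural networks.
arXiv:2001.11443, 2020.

\bibitem[Sznitman(1991)]{sznitman}
A.-S. Sznitman.
Topics in propagation of chaos.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464. Springer, 1991.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

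\bibitem[Yang(2019)]{yang19}
G.~Yang.
Scaling limits of wide neural networks with weight sharing: Gaussian process behavior, gradient independence, and neural tangent kernel derivation.
arXiv:1902.04760, 2019.

\bibitem[Yang and Hu(2020)]{yanghu}
G.~Yang and E.~J. Hu.
Feature learning in infinite-width neural networks.
arXiv:2011.14522, 2020.

\bibitem[Yang et~al.(2023)]{spectral}
G.~Yang, J.~B. Simon and J.~Bernstein.
A spectral condition for feature learning.
arXiv:2310.17813, 2023.

\bibitem[Yao et~al.(2025)]{yao}
Z.~Yao, R.~Wu and T.~Gao.
Feature learning dynamics in infinite-depth neural networks.
arXiv:2512.21075, 2025.

\end{thebibliography}

\end{document}
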